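# Distributed Bandit Learning: Minimax Regret with the Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data $M$ agents must exchange with a server to minimize their total regret on a common $K$-armed stochastic bandit over $T$ steps. The DEMAB protocol of Wang, Hu, Chen and Wang has regret $O(\sqrt{MKT\log T})$ and sends $O(M\log(MK))$ numbers, or $O(M\log(MK)\log T)$ bits. We attain the minimax regret $O(\sqrt{MKT})$ with $O(M\log\log M)$ numbers and $O(M\log M)$ bits on every execution. Neither cost depends on $K$ or $T$. We also determine the optimal number of bits up to a constant factor, for every $K$ and along the whole trade-off between regret and communication. For many arms we find the leading constant: with $b$ bits per agent, the optimal regret is $M\sqrt{KT}\max\{2^{-b/2},M^{-1/2}\}$ up to factors polylogarithmic in $M$.

## 1 Introduction

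Agents who face the same bandit problem, such as laboratories running one trial, learn faster by pooling their observations. Without communication, $M$ agents suffer total regret $\Theta(M\sqrt{KT})$ in the worst case. With unlimited communication they suffer $\Theta(\sqrt{MKT})$.

Wang, Hu, Chen and Wang [1] showed that $O(\log(MK))$ numbers per agent recover almost all of this gain. These numbers are arm indices and average rewards, so the amount of data still grows with both $K$ and $T$. Their lower bound is only a constant per agent. How many bits does minimax regret require?

We answer this question up to a constant factor. The answer does not depend on the horizon, and it stops growing with $K$ once $K\ge M$. When there are many arms, an agent needs fewer bits than it takes to write down the index of one arm.

### 1.1 Problem Setting

**Communication Model.** Between time steps, agents exchange packets with a server, with no latency. A packet is a nonempty bit string, and we count both packets and bits. A broadcast is charged once per recipient.

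An agent receives a packet only when its program asks to read one, and packets are self-delimiting. Its behavior is therefore a function of its random coins, its own rewards and the string of bits it reads. The lower bound of [1, Appendix D] models agents' programs in the same way. Some such convention is needed if bits are to measure data: a server that could interrupt an agent at will could name any arm by the timing of a single bit. Our upper bounds hold with or without this convention. Our lower bounds assume it.

**Distributed Multi-armed Bandits.** Arm $a\in[K]$ has a reward distribution on $[0,1]$ with mean $\mu(a)$ and gap $\Delta_a=\max_{a'}\mu(a')-\mu(a)$. For a set $g$ of arms, let $\Delta(g)=\min_{a\in g}\Delta_a$. At each step $t\le T$, every agent $i\in[M]$ pulls an arm $a_{t,i}$ and sees an independent reward. The regret is
$$\mathbb E\sum_{t=1}^T\sum_{i=1}^M\Delta_{a_{t,i}}.$$
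We assume $M,K\ge2$ and $T\ge\max\{M,K\}$, which includes the range considered in [1]. Logarithms written $\log$ have base 2, and hidden constants are universal.

### 1.2 Our Contribution

Write the target regret as $A\sqrt{MKT}$ with $A\ge1$, and define
$$\psi(y)=\log\Big(2+\frac{\log M}{\log y}\Big),\qquad \kappa=\min\Big\{K,\frac M{A^2}\Big\},$$
$$\beta=\psi(2A)+\log\kappa\cdot\min\{\log K,\ \psi(AK)\}.$$

**The trade-off.** For every $A$ between a universal constant and $\sqrt M/500$, the optimal cost is $\Theta(M\beta)$ bits and $\Theta(M\psi(2A))$ packets (Theorems 1 and 2). One protocol attains both bounds, on every execution and without public randomness. Table 1 shows the case of constant $A$.

| Result | Regret | Packets | Bits |
|---|---|---|---|
| DEMAB [1], expected cost | $O(\sqrt{MKT\log T})$ | $O(M\log(MK))$ | $O(M\log(MK)\log T)$ |
| Lower bound of [1] | $o(M\sqrt{KT})$ | $\Omega(M)$ | $\Omega(M)$ |
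| This paper, $K\le\log M$ | $O(\sqrt{MKT})$ | $\Theta(M\log\log M)$ | $\Theta(M(\log\log M+\log^2K))$ |
| This paper, $\log M\le K\le M$ | $O(\sqrt{MKT})$ | $\Theta(M\log\log M)$ | $\Theta\big(M\log K\log(2+\frac{\log M}{\log K})\big)$ |
| This paper, $K\ge M$ | $O(\sqrt{MKT})$ | $\Theta(M\log\log M)$ | $\Theta(M\log M)$ |

*Table 1: Earlier bounds and the optimal cost of minimax regret.*

**Many arms.** For $K\ge4M^5$ and $\log^4M\le A\le\sqrt M/500$, the optimal number of bits per agent is $\log(M/A^2)\pm O(\log\log M)$ (Theorems 2 and 3). Measured in packets, the trade-off is steep, as observed in [1]. Measured in bits it is gradual: each bit per agent is worth halving the number of arms.

## 2 Related Work

The closest work is [1], whose bound is the best we know of for the total data sent at near-minimax regret. Agarwal, Aggarwal and Azizzadenesheli [3] obtain per-agent regret $\tilde O(\sqrt{(K/M+M)T})$, with each agent broadcasting $O(\log T)$ arm indices. Yang et al. [4] obtain gap-dependent regret with $O(KM\log(1/\Delta))$ messages, where $\Delta$ is the smallest positive gap. Hanna, Yang and Fragouli [5] compress each reward to a few bits, and Salgia and Zhao [6] count bits for linear bandits. All these costs grow with the horizon or the inverse gap.

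Another line of work counts rounds, for pure exploration [7, 8] and for gap-dependent regret [9]. Batched algorithms [10, 11] reach near-minimax regret in $O(\log\log T)$ rounds. Our doubly exponential schedule comes from them. Our lower bound on packets combines their grid with a device used by Karpov and Zhang [9]: follow the whole system up to some time, and then follow one agent.

Several other ingredients are borrowed. Tournaments with increasing accuracy appear in [12, 13], and discarding a coin when its random walk hits a barrier appears in [14]. Sending the position of the first acceptable item in a shared list is the idea of [15]. The stability of that item under deletions is familiar from [16, 17]. We fix the lists in advance by the method of Newman [18]. Running MOSS on a random sample of arms is studied in [19]. The separate burn-in comes from [1], and guessing a transcript is a standard step in communication complexity.

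## 3 Main Results for Multi-armed Bandits

We introduce three subroutines and then the protocol DEIC (Distributed Elimination with Index Coding). Section 3.3 gives the upper bound and Section 3.4 the lower bound.

In the upper bounds we list some arms twice so that $K$ is a power of two. This affects only constants and leaves $T\ge K/2$.

### 3.1 Single-agent and Team Subroutines

On a set $g$ of arms with horizon $n$, the MOSS algorithm has regret at most $49\sqrt{|g|n}$ relative to the best arm of $g$ [2].

- $\texttt{Pick}(g,\delta)$ runs MOSS on $g$ for $\lceil|g|/\delta^2\rceil$ steps and returns the arm $w$ pulled at a uniformly random step. Thus
$$\mathbb E\Delta_w\le\Delta(g)+49\delta,\tag{1}$$
and the same quantity bounds its regret per step.
- $\texttt{Test}(g,c,\delta,p,q)$ uses $q$ agents to decide, with error probability at most $p$, whether $g$ contains an arm as good as the arm $c$ or all its arms are worse by $2\delta$. Its packets are single bits.
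- $\texttt{Search}(S,c,\delta)$ finds an arm of expected gap at most $\Delta(S\cup\{c\})+O(\delta)$. Its packets are single bits and arm indices.

Appendix A defines the last two. No reward average is ever transmitted.

### 3.2 The DEIC Protocol

**Schedule.** Set
$$\epsilon=\sqrt{\frac K{MT}},\quad x_0=\min\{M,T^{3/4},1/\epsilon\},\quad x_{l+1}=x_l^{3/4},\quad \delta_l=\epsilon x_{l+1},\quad p_l=x_l^{-2}.$$
Let $L$ be the first index with $x_L\le2A$. Let $m_l$ be the largest power of two not exceeding $Mx_l^{-1/4}$. In phase $l<L$, only agents $1,\dots,m_l$, called *scouts*, execute subroutines.

Every agent holds a *default* set of arms. When it has no other task, it advances a copy of MOSS on this set. The copy is restarted in each phase and once more for the *final period* after the phases. Its rewards are used for nothing else.

**Cells and lists.** Let $k$ be the largest power of two not exceeding $\min\{K,M\}$, and cut $[K]$ into $k$ equal intervals called *cells*. The protocol contains a fixed table of orderings $\pi_{i,j}$ of the cells, for $i\in[M]$ and $j\in[J]$, where $J=\lceil9k^2/M\rceil$. Lemma B.4 provides this table.

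> **Protocol 1: DEIC**
>
> 1. A burn-in produces an arm $c_0$. The server broadcasts $c_0$ and a uniformly random $j\in[J]$. Every default is $\{c_0\}$, and $S_0$ is the set of all cells.
> 2. For $l=0,\dots,L-1$:
>    - (a) The scouts compute $c_{l+1}=\texttt{Search}([K],c_l,\delta_l)$.
>    - (b) They test every cell against $c_{l+1}$ with parameters $\delta_l,p_l$. Let $S_{l+1}$ consist of the accepted cells of $S_l$.
>    - (c) The server broadcasts one bit, saying whether $|S_{l+1}|\le p_lk$.
>    - (d) If so, the phase is *sparse*. The scouts search the cells of $S_{l+1}$ with benchmark $c_{l+1}$ and accuracy $\epsilon$. The resulting arm is broadcast and becomes every default. The loop ends.
>    - (e) Otherwise the phase is *dense*. Agent $i$'s default becomes the first cell of $S_{l+1}$ in $\pi_{i,j}$. The server sends one bit saying whether this is a change, and if so it sends the cell's position in $\pi_{i,j}$.
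> 3. All agents play their defaults until time $T$.

A position $\rho$ is sent in the Elias gamma code, which takes at most $2\log\rho+1$ bits [20].

### 3.3 Regret and Communication Efficiency

**Theorem 1.** *For every $1\le A\le\sqrt{M/2}$ there is a protocol, using only private randomness, with regret $O(A\sqrt{MKT})$ that sends $O(M\beta)$ bits in $O(M\psi(2A))$ packets on every execution.*

The protocol is DEIC, except that very large $K$ is handled by the protocol of Section 4 and very large $A$ by splitting the agents into groups. We sketch the analysis here and prove the theorem in Appendix B.

**Regret.** Phase $l$ lasts about $Tx_l^{-5/4}$ steps, during which pulls have average gap $O(\epsilon x_l)$. It therefore contributes about $x_l^{-1/4}\sqrt{MKT}$, which is summable. No union bound over arms is needed. In a dense phase, so many cells survive that the wrongly accepted ones hardly affect their average gap. In a sparse phase, so few survive that the scouts can finish the problem at once.

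**Communication.** The scout teams have total size $O(M)$, so the main cost is updating the defaults. In a dense phase a surviving cell appears early in a typical list, and its position costs $O(\min\{\log K,\log x_l\})$ bits. Also, an agent moves only when its own cell is eliminated, which happens $O(\log K)$ times on average. These two bounds give the minimum in $\beta$.

### 3.4 Lower Bound

**Theorem 2.** *Let $1\le A\le\sqrt M/500$. Suppose a protocol, possibly using public randomness, has regret at most $A\sqrt{MKT}$ on every Bernoulli instance. Then, in the worst case over these instances,*

1. *its expected number of packets is $\Omega(M\psi(2A))$, even if packets may be arbitrary real numbers;*
2. *its expected number of bits is at least $M(\log\kappa-2\log\log\kappa-9)$;*
3. *its expected number of bits is $\Omega(M\beta)$.*

The main step is the product in part 3. We hide a nested sequence of small random sets of arms, each slightly better than the last. To keep its regret low, an agent must move into each set before anyone can identify the next. It therefore visits many distinct arms of the outermost set, and each such arm costs $\Omega(\log K)$ new bits. The proof is in Appendix C.

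## 4 Main Results for Many Arms

When $K$ is very large, even one arm index per agent exceeds the budget. The protocol DEPA (Distributed Exploration with Prefix Announcement) transmits only prefixes of indices.

### 4.1 The DEPA Protocol

Assume $K\ge4M^5$. Let $N$ be the least power of two with $N\ge4M^5$, and cut $[K]$ into $N$ equal intervals called *atoms*. An atom is named with $O(\log M)$ bits. The schedule and the use of defaults are as in Section 3.2.

Suppose scout $i$ knows a set $g_i$ of arms, and $c$ is an atom. The subroutine $\texttt{Select}((g_i),c,\delta)$ has two steps. First, the server sends $c$ to the scouts, and scout $i$ reports the atom containing $\texttt{Pick}(g_i\cup c,\delta)$. Then the server forwards these names to agent 1, who runs $\texttt{Pick}$ on their union with accuracy $\epsilon$ and reports the atom containing the result.

> **Protocol 2: DEPA**
>
> 1. The burn-in gives each agent $i$ its own arm $a_i$. Its default consists of $a_i$ and $\lceil N/M\rceil$ independent, uniformly random atoms. Agent 1 reports the atom $c_0$ containing $a_1$.
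> 2. For $l=0,\dots,L-1$:
>    - (a) Cut $[K]$ into $m_l$ equal intervals $g_i$, and compute $c_{l+1}=\texttt{Select}((g_i),c_l,\delta_l)$.
>    - (b) Scout $i$ receives $c_{l+1}$ and computes $\hat c_i=\texttt{Pick}(c_{l+1},\delta_l/M)$. It runs $\texttt{Test}(g,\hat c_i,\delta_l,p_l,1)$ on each atom $g\subseteq g_i$. Let $F_i$ be the union of the accepted atoms. The scout reports only whether $|F_i|>p_l|g_i|$.
>    - (c) The phase is *dense* if this holds for some scout, and *sparse* otherwise. The server broadcasts which.
>    - (d) If it is sparse, compute $w=\texttt{Select}((F_i),c_{l+1},\epsilon)$. The server broadcasts the first $\lceil\log(M/A^2)\rceil$ bits of $w$. The arms with this prefix become every default, and the loop ends.
> 3. All agents play their defaults until time $T$.

### 4.2 Regret and Communication Efficiency of DEPA

**Theorem 3.** *Let $K\ge4M^5$ and $1\le A\le\sqrt{M/2}$. DEPA has regret $O(A\sqrt{MKT})$. On every execution it sends $O(M\psi(2A))$ packets and at most*
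$$M\log\frac M{A^2}+O\big(M\psi(2A)+MA^{-1/4}\log M\big)\quad\text{bits.}$$

While the phases are dense, good atoms are common enough that each agent's own sample contains one. The first sparse phase lets the scouts finish. The proof is in Appendix D.

Take $A$ to be a large constant. For each $\eta>0$ and large $M$, regret $O_\eta(\sqrt{MKT})$ is then attainable with $(1+\eta)M\log M$ bits, while Theorem 2 requires $(1-o(1))M\log M$.

For $A\ge\log^4M$, both theorems give $\log(M/A^2)\pm O(\log\log M)$ bits per agent. Solving for $A$ gives the regret formula in the abstract. The two ends of the range are covered by the regret $O(M\sqrt{KT})$ without communication and the centralized lower bound $\Omega(\sqrt{MKT})$.

## A Detailed Description of DEIC

**Coins.** To toss a *coin for $a$ against $c$ with margin $\delta\le1$*, an agent pulls each of the two arms once and sees rewards $r,r'$. It then draws a sign $\pm1$ with mean $(r-r'+\delta)/2$. The coin has mean
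$$z_a=(\delta-\Delta_a+\Delta_c)/2.$$

**Test.** The call $\texttt{Test}(g,c,\delta,p,q)$ requires $q=1$ or $|g|=1$. Let $\lambda=\ln(1/p)$.

If $q=1$, set $B=\lceil\lambda/\delta\rceil$ and $n=\lceil64\lambda/\delta^2\rceil$. The agent takes the arms of $g$ in order. For each arm it tosses coins against $c$ with margin $\delta$ until their sum reaches $-B$, and then drops that arm. It rejects if all arms are dropped within $|g|n$ tosses in total. Otherwise it accepts after $|g|n$ tosses.

If $q>1$, the test has stages $j=\lfloor\log(1/\delta)\rfloor,\dots,1,0$, with
$$d_j=2^j\delta,\qquad n_j=\big\lceil256\,d_j^{-2}\ln(2\cdot4^j/p)\big\rceil,\qquad q_j=\min\{n_j,\lceil q2^{-j}\rceil\}.$$
Let $s_j$ be the least odd integer with $s_j\ge n_j/q_j$. In stage $j$, each of $q_j$ agents tosses $s_j$ coins with margin $d_j$ and votes the sign of their sum. The stage is passed if more than half the votes are positive. The test rejects at the first failed stage and accepts if all stages are passed.

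One agent runs all stages with $2^j\ge q$ and reports a single bit for them. In each later stage, every voter receives a bit saying whether the test is still running, and returns a bit.

**Search.** There are $m$ scouts, and $|S|$ and $m$ are powers of two. A *match* of $a$ against $a'$ with accuracy $\delta$ and $q$ agents is a call $\texttt{Test}(\{a\},a',\delta,1/4,q)$. Its winner is $a$ on acceptance and $a'$ otherwise.

The call $\texttt{Search}(S,c,\delta)$ first produces $n=\min\{|S|,m\}$ nominees.

- If $|S|\ge m$, each scout holds a share $g$ of $|S|/m$ arms and nominates $\texttt{Pick}(g\cup\{c\},\delta)$.
- If $|S|<m$, each arm of $S$ is its own share. It plays a match against $c$ with accuracy $\delta$ and $m/|S|$ agents, and the winner is nominated.

The nominees then play a knockout tournament. Round $r=1,\dots,\log n$ has $n2^{-r}$ parallel matches, each with accuracy $\delta2^{-r/6}$ and $\lfloor(m/n)2^{r/2}\rfloor$ agents. The round uses at most $m2^{-r/2}$ agents, and the server sends each of them the two arms of its match.

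**Burn-in.** There are three cases, with ties resolved in this order.

- If $x_0=1/\epsilon$, all $a_i$ and $c_0$ are an arbitrary fixed arm.
- If $x_0=M$, each agent computes $a_i=\texttt{Pick}([K],\epsilon M)$, and $c_0=a_1$.
- If $x_0=T^{3/4}$, then $K\le M/\sqrt T\le\min\{M,\sqrt T\}$. The agents spread evenly over the arms for one step, and each sends a random bit whose mean is its reward. The arm with the highest average is $c_0$.

Only the first two cases occur in DEPA, where agent 1 reports the atom of $a_1$ in place of $a_1$.

**Assignment Strategy.** In step (b) of DEIC the server sends $c_{l+1}$ to the scouts. If $k\ge m_l$, each scout tests $k/m_l$ predetermined cells with $q=1$ and reports one bit for each. If $k<m_l$, then $k=K$, and each arm is tested by $m_l/k$ scouts.

In step (d), if $p_lk<1$, no cell survives and the result is $c_{l+1}$. Otherwise the server pads $S_{l+1}$ with other cells until their number is the least power of two that is at least $p_lk$. This number is at most $2p_lk$. It is also at most $m_l$, since $p_lk\le M/x_l^2\le m_l$. The scouts are divided evenly among these cells, so one cell index tells each scout its share.

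**Timing.** In both protocols, every subroutine, stage and round is padded with idle steps to a length fixed by the parameters. Both ends of each link therefore know when the next packet is due. We analyze a run whose final period lasts a full $T$ steps. The actual run is a prefix of it, so its regret and cost are no larger.

## B Proof of Theorem 1

Guarantees for a subroutine hold conditionally on the history before it starts. Quantities belonging to a phase that is not reached are taken to be zero.

**Fact 1.**

1. *For $y\ge2$, only $O(\psi(y))$ indices $l$ have $x_l>y$. In particular $L=O(\psi(2A))$.*
2. *$\sum_{l<L}x_l^{-1/4}\log x_l=O(1)$ and $\sum_{l<L}m_l=O(MA^{-1/4})$.*
3. *For $l<L$ we have $\epsilon\le\delta_l\le1$, $p_l\le1/4$ and $p_l/\epsilon^2\le1/\delta_l^2$. Both $K/(m_l\delta_l^2)$ and $\log^2M$ are $O(Tx_l^{-5/4})$.*

*Proof.* Part 1 follows from $\log x_l\le(3/4)^l\log M$. Part 2 follows from $x_{L-1-j}\ge A\,2^{(4/3)^j}$. The first three claims of part 3 follow from $2<x_l\le1/\epsilon$. Next, $m_l\ge Mx_l^{-1/4}/2$ gives $K/(m_l\delta_l^2)\le2Tx_l^{-5/4}$. Finally, $x_l\le T^{3/4}$ gives $Tx_l^{-5/4}\ge T^{1/16}\ge M^{1/16}$. ∎

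The first lemma shows that voting loses only a constant factor in sample size.

**Lemma B.1.** *Suppose each of $q$ agents votes the sign of a sum of $s$ independent $\pm1$ coins of mean $z\ne0$, with $s$ odd. The probability that at least half the votes differ from the sign of $z$ is at most $e^{-qsz^2/32}$.*

*Proof.* Assume $z>0$. Write $s=2h+1$, and let $f(z)$ be the mean of a vote. A coin is pivotal exactly when the others tie, so
$$f'(z)=s\binom{2h}h4^{-h}(1-z^2)^h\ge\sqrt{s/2}\,(1-sz^2/2).$$
Since $f(0)=0$ and $f$ is increasing, $f(z)\ge\frac12\min\{1,z\sqrt s\}$.

Let $\theta=(1-f(z))/2$ be the error probability of a vote, and let $w=sz^2$. If $w\le4$, then $4\theta(1-\theta)=1-f(z)^2\le e^{-w/16}$. If $w>4$, Hoeffding's inequality gives $4\theta(1-\theta)\le4e^{-w/2}\le e^{-w/16}$. By the Chernoff bound, the probability in question is at most $(4\theta(1-\theta))^{q/2}$. ∎

**Lemma B.2.** *Let $0<\delta\le1$, $0<p\le1/4$ and $D=\Delta(g)-\Delta_c$. Then $\texttt{Test}(g,c,\delta,p,q)$ has the following properties.*

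1. *If $D\le0$, it rejects with probability at most $p\delta/(\delta+|D|)$.*
2. *If $D\ge2\delta$, it accepts with probability at most $p\delta/D$.*
3. *It takes $O(|g|\lambda/(q\delta^2)+\log q)$ steps, and its pulls have regret $O(|g|\lambda\delta^{-2}(\Delta_c+\delta))$. Once the agents know its arguments, it uses $O(q)$ bits.*

*Proof.* We repeatedly use the inequality $e^{-\lambda u}\le e^{-\lambda}/u$ for $\lambda,u\ge1$.

*Case $q=1$.* If $D\le0$, the coins of the best arm of $g$ have mean $z=u\delta/2$, where $u=1+|D|/\delta$. Their sum ever reaches $-B$ with probability
$$\Big(\frac{1-z}{1+z}\Big)^B\le e^{-2zB}\le e^{-\lambda u}\le p/u.$$

If $u=D/\delta\ge2$, every coin has conditional mean at most $-D/4$. Acceptance requires $|g|n$ coins with total at least $-|g|B\ge-|g|nD/8$. By the Azuma–Hoeffding inequality, this has probability at most
$$e^{-|g|nD^2/128}\le e^{-\lambda u^2/2}\le p/u.$$

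A coin for $a$ costs regret $2\Delta_c+\delta-2z_a$. The total of all coins never falls below $-|g|B$. By optional stopping, the terms $-2z_a$ therefore have expected sum at most $2|g|B\le|g|n\delta$. The regret is at most $2|g|n(\Delta_c+\delta)$, and the time is at most $2|g|n$.

*Case $q>1$.* Let $e_j=p4^{-j}/2$. If $D\le0$, the coins of stage $j$ have mean $(d_j+|D|)/2$. By Lemma B.1, the stage fails with probability at most
$$\frac{e_jd_j}{d_j+|D|}\le2^{-j-1}\frac{p\delta}{\delta+|D|}.$$
Summing over $j$ proves part 1.

If $D\ge2d_j$, the coins have mean at most $-D/4$. By Lemma B.1, stage $j$ is passed with probability at most $e_jd_j/D$. Taking $j=0$ proves part 2.

The same bound for stage $j+1$ shows that $D\cdot\Pr[\text{stage }j\text{ is run}]\le4d_j$ for every $D$. This also holds for the first stage, where $d_j>1/2$. Stage $j$ uses $q_js_j\le3n_j$ coins, and $n_j=O((1+j)4^{-j}\lambda/\delta^2)$. The regret is thus at most
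$$\sum_j3n_j(2\Delta_c+4d_j)=O(\lambda\delta^{-2}(\Delta_c+\delta)).$$
Stage $j$ takes $O(n_j2^j/q)$ steps, plus $O(1)$ if $2^j<q$, which gives the time bound. The number of bits is $O(1+\sum_{2^j<q}q2^{-j})=O(q)$. ∎

**Lemma B.3.** *With $m$ scouts and $\delta\le1$, $\texttt{Search}(S,c,\delta)$ returns an arm $w$ with $\mathbb E\Delta_w\le\Delta(S\cup\{c\})+O(\delta)$. It takes $O(|S|/(m\delta^2)+\log^2M)$ steps and $O(m)$ packets of at most $\log K$ bits. Its pulls have regret $O(|S|\delta^{-2}(\Delta_c+\delta))$.*

*Proof.* Consider a match of accuracy $d$ between $a$ and $a'$, and let $D=\Delta_a-\Delta_{a'}$. The winner's expected gap is at most $\min\{\Delta_a,\Delta_{a'}\}+2d$. This follows from Lemma B.2 when $D\le0$ or $D\ge2d$, and it is trivial otherwise.

By this bound and (1), the nominee of a share $g$ has expected gap at most $\Delta(g\cup\{c\})+49\delta$. The accuracies $\delta2^{-r/6}$ sum to $O(\delta)$. By induction, the arm at any node of the bracket has expected gap at most $\Delta(g\cup\{c\})+O(\delta)$ for every share $g$ below that node. At the root this is the first claim.

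In particular, every entrant has expected gap at most $\Delta_c+O(\delta)$. Round $r$ therefore has regret $O(n2^{-2r/3}\delta^{-2}(\Delta_c+\delta))$. It takes $O(2^{-r/6}n/(m\delta^2)+\log M)$ steps and $O(m2^{-r/2})$ packets. Summing over $r$ gives the stated bounds. The nominations satisfy them too, by (1) and Lemma B.2. ∎

**Lemma B.4.** *There is a table $(\pi_{i,j})$ such that the following hold for every nonempty set $S$ of cells. Here $\rho_{i,j}(S)$ is the position of the first cell of $S$ in $\pi_{i,j}$.*

1. *For every $j$, $\sum_i\log\rho_{i,j}(S)\le M(\log(k/|S|)+5)$.*
2. *Each cell of $S$ is the first cell of $S$ in at most $2MJ/|S|$ of the orderings.*

*Proof.* Choose the orderings independently and uniformly. Then $\mathbb E\rho_{i,j}(S)=(k+1)/(|S|+1)\le k/|S|$. By Markov's inequality for $\prod_i\rho_{i,j}(S)$, part 1 fails for a given $S$ and $j$ with probability at most $2^{-5M}$.

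The count in part 2 is binomial with mean $MJ/|S|\ge9k$. It exceeds twice its mean with probability at most $e^{-3k}$. Since $2\le k\le M$ and $J\le9k$, the total failure probability is at most $9M2^{-4M}+k2^ke^{-3k}<1$. ∎

**Lemma B.5.** *The burn-in has regret $O(\sqrt{MKT})$, and each arm it produces has expected gap $O(\epsilon x_0)$.*

*Proof.* The first case is trivial. The second follows from (1), since it lasts $\lceil T/M\rceil$ steps.

In the third case the regret is at most $M\le\sqrt{MT}$. Each average has variance at most $K/(2M)$, so the largest error has expectation at most $K/\sqrt{2M}$. Hence
$$\mathbb E\Delta_{c_0}\le\sqrt2K/\sqrt M=\epsilon\sqrt{2KT}\le\sqrt2\,\epsilon T^{3/4}.\qquad∎$$

The last lemma does the regret accounting for both protocols. Let $\tau_l=Tx_l^{-5/4}\log x_l$.

**Lemma B.6.** *The regret is $O(A\sqrt{MKT})$ if the following conditions hold.*

1. *Phase $l$ lasts $O(\tau_l)$ steps, and its subroutines have regret $O(M\tau_l\epsilon x_l)$.*
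2. *The defaults $h_i$ satisfy $\frac1M\sum_i\mathbb E\Delta(h_i)=O(\epsilon x_l)$ in phase $l$, and this average is $O(\epsilon A)$ in the final period.*
3. *Each default is a single arm, or has $O(K/M)$ arms in a phase and $O(A^2K/M)$ arms in the final period.*

*Proof.* Playing a default $h$ for at most $\tau$ steps costs at most $\tau\Delta(h)+49\sqrt{|h|\tau}$. The second term is absent if $|h|=1$. Since $\sqrt{K\tau/M}=\epsilon\sqrt{T\tau}$, the regret after the burn-in is
$$O\Big(M\epsilon\sum_{l<L}\big(\tau_lx_l+\sqrt{T\tau_l}\big)+M\epsilon TA\Big).$$
By Fact 1.2 this is $O(M\epsilon TA)=O(A\sqrt{MKT})$. Lemma B.5 covers the burn-in. ∎

**Proposition B.7.** *DEIC has regret $O(A\sqrt{MKT})$. It always sends $O(M\psi(2A))$ packets and*
$$O\big(M\psi(2A)+M\log K\cdot\min\{\log K,\psi(AK)\}\big)\quad\text{bits.}$$

*Proof.* **Regret:** We check the conditions of Lemma B.6. Condition 3 holds because a cell is a single arm or has fewer than $2K/M$ arms.

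By Lemma B.3,
$$\mathbb E[\Delta_{c_{l+1}}\mid\text{history before phase }l]=O(\delta_l).\tag{2}$$
Together with Lemma B.5, this shows that the benchmarks $c_l$ and $c_{l+1}$ have expected gap $O(\epsilon x_l)$. The search in step (d) covers at most $2p_lK$ arms, and $2p_lK/\epsilon^2\le2K/\delta_l^2$. By Lemmas B.2 and B.3, phase $l$ therefore takes $O(K\log x_l/(m_l\delta_l^2)+\log^2M)$ steps. Its subroutines have regret $O(K\delta_l^{-2}\log x_l\cdot\epsilon x_l)$. Fact 1.3 now gives condition 1.

Condition 2 holds for the initial defaults by Lemma B.5. For later defaults, define
$$Y_l=\sum_{g\text{ accepted in phase }l}\big(\Delta(g)-\Delta_{c_{l+1}}-2\delta_l\big)^+ .$$
Lemma B.2 gives $\mathbb EY_l\le kp_l\delta_l$. The column $j$ affects only default pulls, so it is independent of everything the subroutines do. Suppose phase $l$ is dense. By Lemma B.4.2, the gap of the new defaults, averaged over $i$ and $j$, is at most
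$$\frac2{|S_{l+1}|}\sum_{g\in S_{l+1}}\Delta(g)\le2\Big(\Delta_{c_{l+1}}+2\delta_l+\frac{Y_l}{p_lk}\Big).$$
The right side has expectation $O(\delta_l)=O(\epsilon x_{l+1})$. This covers every phase. Since $x_L\le2A$, it also covers the final period when no phase is sparse.

Now suppose phase $\sigma$ is sparse. By Lemma B.3, the broadcast arm has conditional expected gap at most $Z+O(\epsilon)$. Here $Z=0$ if a fixed optimal cell belongs to $S_{\sigma+1}$, and $Z=\Delta_{c_{\sigma+1}}$ otherwise. Put $Z=0$ if no phase is sparse. Let $E_s$ be the event that the optimal cell is rejected in phase $s$. Then
$$Z\le\sum_{s<L}\mathbf 1_{E_s}\sum_{s\le l<L}\Delta_{c_{l+1}}.$$
Given the history before its test, $E_s$ has probability at most $p_s$. With (2), this gives $\mathbb E[\mathbf 1_{E_s}\Delta_{c_{l+1}}]=O(p_s\delta_l)$ for all $l\ge s$. By Fact 1.2,
$$\sum_{s\le l<L}\delta_l\le\epsilon x_s\sum_{l<L}x_l^{-1/4}=O(\epsilon x_s).$$
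Hence $\mathbb EZ=O(\epsilon\sum_s1/x_s)=O(\epsilon)$, and condition 2 holds.

**Communication:** Each phase uses $O(M)$ packets, as does step 1, so Fact 1.1 gives the packet bound. The one-bit packets cost $O(M\psi(2A))$ bits. Indices of arms, cells and the column are sent $O(M+\sum_lm_l)=O(M)$ times and cost $O(M\log K)$ bits. It remains to bound the cost of positions, which we do in two ways.

In a dense phase, $k/|S_{l+1}|\le\min\{K,x_l^2\}$. By Lemma B.4.1, its positions cost $O(M\min\{\log K,\log x_l\})$ bits. Phases with $x_l>K$ have $x_l>\max\{K,2A\}\ge\sqrt{AK}$, so there are $O(\psi(AK))$ of them. Over the other phases, $\sum_l\log x_l\le4\log K$. The total is $O(M\psi(AK)\log K)$.

If $J>1$, then $M<9K^2$ and $\psi(AK)=O(1)$, so this bound suffices. If $J=1$, Lemma B.4.2 shows that at most $2M(|S_l|-|S_{l+1}|)/|S_l|$ agents move in a dense phase $l\ge1$. The number of positions sent is then at most $M+2M\sum_{s\le k}1/s$. They cost $O(M\log^2K)$ bits. ∎

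**Proof of Theorem 1.** Suppose first that $A\le M^{1/4}$, so that $\kappa\ge\min\{K,\sqrt M\}$. If $K<4M^5$, then $\log K=O(\log\kappa)$ and Proposition B.7 applies. If $K\ge4M^5$, Theorem 3 gives the packet bound and $O(M\log M)=O(M\log\kappa)$ bits. Its proof in Appendix D does not use Theorem 1.

Now suppose $A>M^{1/4}$, and let $u=M/A^2$, so that $2\le u<\sqrt M$. Split the agents into groups of sizes between $\lceil u^2\rceil$ and $2\lceil u^2\rceil$. Apply the first case separately to each group, with $\sqrt u$ in place of $A$. Within a group, both values of $\psi$ are $O(1)$. The cost per agent is therefore $O(1)$ packets and $O(\log\min\{K,4u\})=O(\log\kappa)$ bits. There are at most $M/u^2$ groups, each with regret $O(\sqrt{u^3KT})$. The total regret is $O(M\sqrt{KT/u})=O(A\sqrt{MKT})$. ∎

## C Proof of Theorem 2

We count only what the agents read. Let $b$ be the supremum, over Bernoulli instances, of the expected number of bits read by a uniformly random agent. We may assume $b<\infty$. This agent's regret is at most $R=A\sqrt{KT/M}$.

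Let $\nu_0$ be the instance with all means $1/2$. Let $\nu_{a,d}$ be obtained from it by raising the mean of arm $a$ by $d$.

Consider an adaptive experiment with a fixed number of pulls. Let $P,P'$ be its laws under Bernoulli instances with means $\mu,\mu'$ in $[1/4,3/4]$, and let $N_a$ count the pulls of $a$. The divergence decomposition [21, Lemma 15.1] gives
$$\mathrm{KL}(P,P')\le6\sum_a(\mu(a)-\mu'(a))^2\,\mathbb E_PN_a.\tag{3}$$
For every event $E$,
$$|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P,P')/2},\qquad P'(E)\le2P(E)+2\,\mathrm{KL}(P,P').\tag{4}$$
The first bound is Pinsker's inequality. The second follows from the Hellinger bound $(\sqrt{P'(E)}-\sqrt{P(E)})^2\le\mathrm{KL}(P,P')$.

**Lemma C.1.** *For each agent and each $s\ge0$ there is a single-agent algorithm with the following property. On every instance, and for every set $E$ of action sequences,*
$$\Pr[\text{the agent's actions lie in }E\text{ and it reads at most }s\text{ bits}]\le2^s\Pr[\text{the algorithm's actions lie in }E].$$

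*Proof.* The algorithm runs the agent's program and answers its reads from a uniformly random string of $\lfloor s\rfloor$ bits. If the string runs out or is invalid, it pulls arm 1 from then on.

Fix all coins of the protocol and the reward of every arm for every agent and step. If the real agent reads a string $y$ of length at most $s$, the algorithm reproduces its actions whenever the random string begins with $y$. This has probability at least $2^{-s}$. ∎

For $B\ge4$, define
$$t_0=\lceil T/M\rceil,\qquad w_j=\big\lceil B\sqrt{Tt_{j-1}}\big\rceil,\qquad t_j=t_{j-1}+w_j.$$
*Window $j$* consists of steps $t_{j-1}+1,\dots,t_j$ and the communication just before each of them. Let $n(B)$ be the largest $j$ with $t_j\le T$.

**Lemma C.2.** *We have $n(B)\ge\psi(B+2)-3$. Also, $n(B)\ge1$ if $2(B+2)^2\le M$.*

*Proof.* If $t_{j-1}\le T$, then $t_j\le(B+2)\sqrt{Tt_{j-1}}$. Since $t_0\le2T/M$, this proves the second claim.

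The numbers $y_j=t_j/((B+2)^2T)$ satisfy $y_0\le1/M$, and $y_j\le\sqrt{y_{j-1}}$ for $j\le n(B)+1$. For $j=n(B)+1$ we get $(B+2)^{-2}<y_j\le M^{-2^{-j}}$. Hence $\log M/\log(B+2)<2^{n(B)+2}$, which proves the first claim. ∎

**Proof of part 1.** Take $B=320A$, so that $n(B)\ge1$. Fix a window $j\le n(B)$, and set
$$d=\frac1{20}\sqrt{\frac K{Mt_{j-1}}}.$$
Then $d\le1/20$ and $dw_j\ge16R$.

Let $q_i$ be the probability under $\nu_0$ that agent $i$ reads a packet in this window. Let $E_{i,a}$ be the event that it reads nothing in the window and pulls $a$ in at most half of the window's steps. At most one arm is pulled in more than half, so
$$\frac1K\sum_a\Pr_{\nu_0}[E_{i,a}]\ge\frac{1-q_i}2.$$

The event $E_{i,a}$ is determined by the following experiment. Run the whole system for $t_{j-1}$ steps. Then run agent $i$ alone through the window, switching to arm 1 if it asks to read. This takes at most $Mt_{j-1}+T\le2Mt_{j-1}$ pulls. By (3), (4) and Jensen's inequality, replacing $\nu_0$ by $\nu_{a,d}$ changes the average above by at most $\sqrt{6d^2Mt_{j-1}/K}<1/8$.

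Under $\nu_{a,d}$, the event $E_{i,a}$ costs the agent at least $dw_j/2\ge8R$. With $\bar q=\frac1M\sum_iq_i$, we obtain
$$R\ge8R\Big(\frac{1-\bar q}2-\frac18\Big),$$
so $\bar q\ge1/2$. This holds for every window under the same instance $\nu_0$. The expected number of packets is therefore at least $Mn(B)/2$. This is $\Omega(M\psi(2A))$ by Lemma C.2, because $B+2\le(2A)^9$. ∎

**Proof of part 2.** Let $\eta=1/\log\kappa$ and $d=2R/(\eta T)$. With $u=M/A^2\ge500^2$, we have $d\le2\log u/\sqrt u<1/4$.

Choose an agent and an arm $a$ uniformly, and run the protocol on $\nu_{a,d}$. Let $E_a$ be the event that the agent pulls $a$ more than $T/2$ times. By Markov's inequality, $E_a$ fails with probability at most $2R/(dT)=\eta$.

For any single-agent algorithm the events $E_a$ are disjoint. By (3) and the second bound in (4),
$$\frac1K\sum_a\Pr_{\nu_{a,d}}[E_a]\le\frac2K+\frac{12d^2T}K\le\frac{50}{\eta^2\kappa}=:\theta.$$
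Let $X$ be the number of bits the chosen agent reads. Lemma C.1 gives $\Pr[X\le s]\le\eta+2^s\theta$.

Put $s_0=\lfloor\log(1/\theta)\rfloor\le\log\kappa$. If $s_0\le0$, the claimed bound is negative and there is nothing to prove. Otherwise
$$b\ge\sum_{s=0}^{s_0-1}\Pr[X>s]\ge s_0-s_0\eta-2^{s_0}\theta\ge s_0-2\ge\log\kappa-2\log\log\kappa-9.\qquad∎$$

Part 3 needs one more lemma.

**Lemma C.3.** *Let $B=2048A\sqrt K$ and $n=\min\{n(B),\lfloor\frac1{10}\log K\rfloor\}$. Then $n\log K\le32b+12$.*

*Proof.* Assume $n\ge1$. Draw uniformly a chain $U_1\supset\dots\supset U_n$ of sets of arms with $|U_j|=32^{n-j}$, and let $U_{n+1}=\emptyset$. Use the instance
$$\mu(a)=\frac12+\sum_{j=1}^nd_j\mathbf 1\{a\in U_j\},\qquad d_j=\frac1{128\sqrt{Mt_{j-1}}}.$$
Since $t_j\ge4t_{j-1}$, we have $\sum_{s\ge j}d_s\le2d_j$. In particular, all means are within $1/(64\sqrt T)$ of $1/2$.

Choose an agent uniformly. Let $a_j$ be the arm it pulls at a uniformly random step of window $j$.

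*The agent visits many arms of $U_1$.* Every arm outside $U_j$ has gap at least $d_j$, so
$$\Pr[a_j\notin U_j]\le\frac R{d_jw_j}\le\frac1{16}.$$
For $j<n$, compare $\mu$ with the instance that keeps only the first $j$ terms of the sum. Under that instance, $a_j$ is independent of $U_{j+1}$ given $U_1,\dots,U_j$. It therefore lies in $U_{j+1}$ with probability at most $1/32$.

The two instances differ by at most $2d_{j+1}$ on each arm, and $a_j$ is determined by the first $t_j$ steps of the system. By (3) and (4), the probability changes by at most $\sqrt{12d_{j+1}^2Mt_j}<1/32$. Thus under $\mu$,
$$\Pr[a_j\in U_j\setminus U_{j+1}]\ge7/8\qquad(1\le j\le n).$$

Let $E$ be the event that $\{a_1,\dots,a_n\}$ contains at least $n/2$ distinct arms of $U_1$. The sets $U_j\setminus U_{j+1}$ are disjoint, so Markov's inequality gives $\Pr[E]\ge3/4$. With probability at least $1/2$, the event $E$ holds and the agent reads at most $4b$ bits.

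Apply Lemma C.1 for each value of the chain, the agent and the sampled steps, and then average. The single-agent algorithms achieve $E$ with average probability at least $2^{-4b-1}$.

*A single agent rarely does so.* Under $\nu_0$, the set $\{a_1,\dots,a_n\}$ is independent of $U_1$. A union bound over its subsets, together with $32^n\le\sqrt K$, gives
$$\Pr_{\nu_0}[E]\le2^n(|U_1|/K)^{n/2}\le K^{-n/4}.$$
For a fixed chain, let $\Lambda$ be the likelihood ratio of the algorithm's $T$ observations under $\mu$ against $\nu_0$. A pull of $a$ multiplies $\Lambda^2$ by a factor whose conditional mean under $\nu_0$ is $1+4(\mu(a)-1/2)^2$. Hence
$$\mathbb E_{\nu_0}\Lambda^2\le\Big(1+\frac1{1024T}\Big)^T\le2.$$
By the Cauchy–Schwarz inequality, the average probability of $E$ under $\mu$ is at most $\sqrt2K^{-n/8}$.

The two bounds give $2^{-4b-1}\le\sqrt2K^{-n/8}$, which is the claim. ∎

**Proof of part 3.** Every packet has at least one bit. The proof of part 1 therefore gives $b\ge1/2$ and $\psi(2A)=O(b)$. Part 2 then gives $\log\kappa=O(b)$, and Lemma C.3 gives $n\log\kappa=O(b)$.

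Since $2048A\sqrt K+2\le(AK)^{12}$, Lemma C.2 shows that $\min\{\log K,\psi(AK)\}=O(1+n)$. Hence $\beta=O(b)$. ∎

## D Proof of Theorem 3

**Regret:** We check the conditions of Lemma B.6. An initial default has at most $3K/M$ arms, and the announced prefix describes at most $A^2K/M$ arms. This is condition 3.

For $\delta\ge\epsilon$, two applications of (1) show that the output $w$ of $\texttt{Select}((g_i),c,\delta)$ satisfies
$$\mathbb E\Delta(w)\le\Delta\Big(c\cup\bigcup_ig_i\Big)+98\delta.\tag{5}$$
In particular $\mathbb E\Delta(c_{l+1})\le98\delta_l$.

Let $\Gamma_l=\max_i\Delta_{\hat c_i}$ in phase $l$. Each difference $\Delta_{\hat c_i}-\Delta(c_{l+1})$ is nonnegative and has expectation at most $49\delta_l/M$. Therefore $\mathbb E\Gamma_l=O(\delta_l)$.

An atom has at most $K/(4M^5)$ arms. By Fact 1.3, each call to $\texttt{Pick}$ made by a scout on its own set, or in step (b), takes $O(K/(m_l\delta_l^2))$ steps. The call made by agent 1 on the union of the nominated atoms takes $O(T/M^3)$ steps. Each of these calls runs on a set of expected gap $O(\epsilon x_l)$.

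The tests take $O(K\log x_l/(m_l\delta_l^2))$ steps and have total regret $O(K\log x_l/\delta_l)$, by Lemma B.2. Condition 1 follows.

We turn to condition 2. Let $G$ be the $M^2$-th smallest of the atom gaps $\Delta(g)$, counted with multiplicity. An agent's sample misses all atoms of gap at most $G$ with probability at most $e^{-M}\le1/M$, independently of $a_i$. Its initial default $h_i$ satisfies
$$\Delta(h_i)\le\Delta_{a_i},\qquad \Delta(h_i)\le G+\Delta_{a_i}\mathbf 1\{\text{the sample misses}\}.$$
By Lemma B.5, the first bound handles phase 0, and also the final period if $L=0$. The last term of the second bound has expectation $O(\epsilon x_0/M)=O(\epsilon)$. The initial defaults remain in use after phase $l$ only if that phase is dense. For these defaults it therefore suffices to prove
$$G\cdot\Pr[\text{phase }l\text{ is reached and dense}]=O(\delta_l).\tag{6}$$

Condition on the history before the tests of phase $l$, and suppose $G\ge\Gamma_l+2\delta_l$. Each scout tests $n=N/m_l$ atoms, where $np_l\ge4M^2$. Fewer than $M^2\le np_l/4$ of them have gap below $G$. By Lemma B.2, the others are accepted independently, each with probability at most
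$$\theta=\frac{p_l\delta_l}{G-\Gamma_l}\le\frac{p_l}2.$$
For the scout to accept more than $np_l$ atoms, the number of these other acceptances must exceed its mean by $np_l/4$. By Chebyshev's inequality, this has probability at most
$$\frac{16n\theta}{(np_l)^2}\le\frac{4\delta_l}{M^2(G-\Gamma_l)}.$$
A union bound over the scouts shows that the phase is dense with conditional probability at most $2\delta_l/(G-\Gamma_l)$. So $G$ times this probability is at most $\Gamma_l+2\delta_l$. The same bound is trivial when $G<\Gamma_l+2\delta_l$. Taking expectations proves (6).

Finally, suppose phase $l$ is sparse. The announced set contains $w$. By (5), its conditional expected gap is at most $\Delta(c_{l+1}\cup\bigcup_iF_i)+98\epsilon$. The first term is zero unless a fixed optimal atom was rejected in phase $l$, and it is always at most $\Delta(c_{l+1})$. That rejection has conditional probability at most $p_l$. Summed over all phases, the first term therefore contributes at most $\sum_l98p_l\delta_l=O(\epsilon)$. The second term occurs at most once. Condition 2 holds, and Lemma B.6 gives the regret bound.

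**Communication:** Step 1 sends one atom name. Phase $l$ sends $O(m_l)$ atom names and $O(M)$ single bits. At most once, the server broadcasts $\lceil\log(M/A^2)\rceil$ bits. By Fact 1, the total is $O(M\psi(2A))$ packets and at most
$$M\log\frac M{A^2}+O\big(M\psi(2A)+MA^{-1/4}\log M\big)$$
bits. ∎
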